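\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\renewcommand{\epsilon}{\varepsilon}

\title{Optimal Empirical Policy Evaluation with Supergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of policy evaluation when the costs and a supergraph of the transition graph are known. Consider $S$ states, effective horizon $h$, a supergraph of average degree $\bar d$, and $H$ randomly placed unit costs. Vial and Subramanian showed that $\tilde O(h^3H\bar d/\epsilon^3)$ samples suffice on average for $l_\infty$ error $\epsilon$. We show that the minimax rate at failure probability $\delta$ is
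\[
\Theta\left( hH\left(\frac{1}{\epsilon^2}+\frac{d}{\epsilon}\right)\log\frac{S}{(1+d\epsilon)\delta}\right),\qquad d=\min\{\bar d,S/H\},
\]
with upper and lower bounds that agree up to absolute constants. We also find the minimax rate for relative-plus-absolute error. The factor $\log S$ comes from rare cost vectors: with probability $0.99-\delta$, the number of samples we use obeys a bound that does not involve $S$.
\end{abstract}

\section{Introduction}\label{secIntro}

Many reinforcement learning methods repeatedly estimate the long-run cost of a fixed policy from simulated transitions. This task is known as \emph{empirical policy evaluation} (EPE). Fixing the policy leaves a Markov chain on $\cS=\{1,\dots,S\}$ with transition matrix $Q$, a cost vector $c$, which we scale to lie in $[0,1]^S$, and a discount factor $\alpha\in(0,1)$. We call $h=1/(1-\alpha)$ the horizon. The object to be estimated is the value function
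\begin{equation}\label{eqValue}
v=(1-\alpha)(I-\alpha Q)^{-1}c\in[0,1]^S .
\end{equation}
An algorithm knows $c$ and $\alpha$. It learns about $Q$ by adaptively choosing states $s$ and drawing from $Q(s,\cdot)$, and we write $K$ for the total number of draws. We call the algorithm \emph{$(\gamma,\epsilon,\delta)$-accurate} if, on every instance, it halts almost surely and its output satisfies
\begin{equation}\label{eqAccuracy}
|\hat v(s)-v(s)|\le\gamma v(s)+\epsilon\quad\forall\ s\in\cS
\end{equation}
with probability at least $1-\delta$. The case $\gamma=0$ is the usual $l_\infty$ guarantee.

Earlier work follows two approaches. The first samples every state equally often and then, typically, evaluates \eqref{eqValue} on the empirical transition matrix. In our normalization this plug-in method needs about $hS/\epsilon^2$ samples, which is optimal in the absence of further structure \citep{azar2013,agarwal2020,pananjady2021}. \citet{li2020} established this rate for the whole range of $\epsilon$, and \citet{zurek2026} recently obtained the sharp logarithmic factor for plug-in planning. The cost of this approach is necessarily at least $S$.

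The second approach works backward from the costly states, as in prioritized sweeping \citep{moore1993}. \citet{vial2020} gave it a sample complexity theory, and we use their model. The algorithm is handed a \emph{supergraph}, meaning a matrix $A\in\{0,1\}^{S\times S}$ with $A(s,s')=1$ whenever $Q(s,s')>0$. Let $\bar d$ be its average degree. Accuracy is required for every cost vector, while the sample count is averaged over a random cost vector $C\in[0,1]^S$, with $Q$ and $A$ held fixed. For $H\in(0,S]$, we say $C$ is \emph{$H$-spread} if $\E C(s)\le H/S$ for all $s$. The main example is the indicator of a uniformly random set of $H$ states. The main result of \citet{vial2020} is that their algorithm \texttt{Backward-EPE} attains $l_\infty$ error $\epsilon$ with
\begin{equation}\label{eqOld}
\E K=O\left(\min\left\{\frac{h^3H\bar d}{\epsilon^3},\frac{h^2S}{\epsilon^2}\right\}\log\frac S\delta\right),
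\end{equation}
up to further logarithms in $h$ and $1/\epsilon$. We know of no later improvement and no lower bound in this model.

In this paper we find the optimal rate. Define
\begin{equation}\label{eqRate}
d=\min\Big\{\bar d,\frac SH\Big\},\qquad \Lambda=\log\frac{S}{(1+d\epsilon)\delta},\qquad K^*=\frac{hH}{\epsilon}\min\Big\{\frac1\epsilon+d,\ \frac d\gamma\Big\}\Lambda ,
\end{equation}
with the convention $1/0=\infty$. Section \ref{secLevel} introduces \texttt{Level-EPE}, which discovers the states in decreasing order of value and satisfies \eqref{eqAccuracy} with $O(hHd\Lambda/(\gamma\epsilon))$ expected samples. Section \ref{secWeighted} uses it as the first stage of \texttt{Weighted-EPE}, which samples each state in proportion to its value and attains $l_\infty$ error $\epsilon$ with
\begin{equation}\label{eqNew}
\E K=O\left(h\left(\frac{H}{\epsilon^2}+\frac{\min\{H\bar d,S\}}{\epsilon}\right)\Lambda\right).
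\end{equation}
This saves a factor of order $h^2\min\{\bar d/\epsilon,1/\epsilon^2\}$ over the first term of \eqref{eqOld}. It is never worse than the uniform sampling rate $hS\epsilon^{-2}\log(S/\delta)$, and for sparse costs it improves on that rate even when $A$ is the complete graph. Section \ref{secLower} proves that $\Omega(K^*)$ expected samples are necessary when $\alpha\ge1/2$, $\epsilon\le1/64$, $\bar d\ge3$ and $1\le H\le S/4$. In this range the minimax rate is therefore $\Theta(K^*)$, logarithm included. Appendix \ref{appExisting} discusses related estimators and records which ingredients come from earlier work.

\medskip\noindent\textbf{Commonly-used notation:} Throughout, $\epsilon\in(0,1]$, $\gamma\in[0,1/2]$ and $\delta\in(0,1/10]$. Since $1\le d\le S$, we have $\Lambda\ge\log5>1$. The symbols $O,\Omega,\Theta$ hide only absolute constants, which we have not optimized. The sets $N_{in}(s)$ and $N_{out}(s)$ are the in- and out-neighbors of $s$ in the supergraph, $d_{in}(s)=|N_{in}(s)|$, and $N_{in}(B)=\bigcup_{s\in B}N_{in}(s)$. Vector inequalities are entrywise, and $1_B$ is the indicator of a set or event $B$. Under $\E_s$, the process $\{Y_t\}_{t\ge0}$ is a Markov chain with transition matrix $Q$ started at $s$. Finally,
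\[
\vol(x)=\sum_{s\in\cS}d_{in}(s)x(s),\qquad W=\min\{S,\ \|c\|_1+\vol(v)\}.
\]
The matrix multiplying $c$ in \eqref{eqValue} is row stochastic, so every $H$-spread cost vector satisfies
\begin{equation}\label{eqAverages}
\E v(s)\le H/S,\qquad \E\|v\|_1\le H,\qquad \E\vol(v)\le H\bar d,\qquad \E W\le2Hd .
\end{equation}

\section{Level-set empirical policy evaluation}\label{secLevel}

Our first algorithm maintains a set $B$ of \emph{settled} states and a vector $f\in[0,1]^S$ that estimates $v$ on $B$ and vanishes elsewhere. The \emph{extension} of $(B,f)$ is the unique vector $u$ with $u=f$ on $B$ and $u=(1-\alpha)c+\alpha Qu$ off $B$. If $\tau$ is the hitting time of $B$, then
\begin{equation}\label{eqExtension}
u(s)=\E_s\Big[(1-\alpha)\sum_{t<\tau}\alpha^tc(Y_t)+\alpha^\tau f(Y_\tau)\Big]\in[0,1],
\end{equation}
where the last term is zero if $\tau=\infty$. When $B$ is empty, $u=v$.

Suppose all states of value much greater than $\theta$ have been settled, and we want to estimate $u(s)$ to within a fraction of $\theta$ at many unsettled states. Plain simulation of \eqref{eqExtension} can need $1/\theta$ walks per state, because $u(s)$ may be due to rare jumps into states of large value. The supergraph shows where such jumps can start. We estimate their contribution at those places, and share the estimates among all $s$. A constant number of walks per state is then enough for constant confidence. Algorithm \ref{algProbe} implements this idea. It returns a random function $F$ on $\cS\setminus B$, and the walks defining $F(s)$ are simulated only if $F(s)$ is requested.

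\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\texttt{Probe}$(B,f,\theta,\beta,p)$}\label{algProbe}
\KwIn{Settled set $B$; estimate $f$; level $\theta\in(0,1]$; tolerance $\beta\in(0,1]$; failure probability $p\in(0,1)$}
$k=\lceil350\beta^{-2}\log(2/p)\rceil$\;
\For{$x\notin B$ and $i\in\{1,\dots,k\}$}{
$m(x)=\max_{y\in N_{out}(x)}f(y)$, \ $n_x=\lceil h\,m(x)/\theta\rceil$\;
Let $\phi_i(x)$ be the mean of $f$ over $n_x$ fresh samples from $Q(x,\cdot)$, or $0$ if $n_x=0$\;
$r_i(x)=(1-\alpha)c(x)+\alpha\phi_i(x)$\;
}
\textbf{To evaluate $F(s)$:} Run $k$ independent walks on $Q$ from $s$. A walk stops with probability $1-\alpha$ before each step, and also stops on entering $B$. Let $Z_i(s)$ be the sum of $r_i$ over the visits of the $i$-th walk to $\cS\setminus B$, including its starting point. Set $F(s)=\frac1k\sum_{i=1}^k\min\{Z_i(s),20\theta/\beta\}$\;
\KwOut{The function $F$}
\end{algorithm}

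\begin{lemma}\label{lemProbe}
Let $u$ be the extension of $(B,f)$ and let $s\notin B$. Then $F(s)\ge0$ and $\E F(s)\le u(s)$. If $u\le4\theta$ on $\cS\setminus B$, then also $\P(|F(s)-u(s)|>\beta\theta)\le p$.
\end{lemma}
\begin{proof}
See Appendix \ref{proofProbe}.
\end{proof}

\texttt{Level-EPE} (Algorithm \ref{algLevel}) runs for $J=\lceil\log_2(4/\epsilon)\rceil$ rounds. Round $j$ uses the parameters
\begin{equation}\label{eqParameters}
\theta_j=2^{-j},\qquad a_j=\frac{\epsilon}{\gamma\theta_j},\qquad b_j=\max\{a_j,1/a_j\},\qquad \gamma_j=\frac{\gamma}{128}\max\{a_j^{1/4},a_j\},
\end{equation}
and settles the states of value about $\theta_j$, adding relative error $\gamma_j$. Note that $\epsilon/8<\theta_J\le\epsilon/4$, so
\begin{equation}\label{eqGammaBound}
\gamma_j\le\tfrac1{128}\max\{\gamma,\epsilon/\theta_j\}\le\tfrac1{16}.
\end{equation}
A round has three steps. It searches backward for candidates, filters out false positives, and estimates the values of the remaining candidates. The search keeps a guess $M$ of the number of candidates and squares it whenever it proves too small. Union bounds then range over $M$ states instead of $S$.

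\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\texttt{Level-EPE}$(\gamma,\epsilon,\delta)$}\label{algLevel}
\KwIn{Sample access to $Q$; $c$, $\alpha$ and $A$; accuracy parameters $\gamma>0$, $\epsilon$, $\delta$}
$B_0=\emptyset$, $f_0=0$\;
\For{$j=1,\dots,J$}{
$B=B_{j-1}$, $f=f_{j-1}$, $\theta=\theta_j$, $M=\lceil16b_j/\delta\rceil$\;
\textbf{Search:} $F=\texttt{Probe}(B,f,\theta,1/2,M^{-2})$, $R=\emptyset$\;
\While{some $s\notin B$ at which $F$ is unevaluated has $c(s)\ge\theta$ or $s\in N_{in}(B\cup R)$}{
Evaluate $F(s)$, and add $s$ to $R$ if $F(s)\ge\theta$\;
}
\lIf{$|R|\ge M$}{set $M\leftarrow M^2$ and repeat the search with a fresh probe}
\textbf{Filter:} $F'=\texttt{Probe}(B,f,\theta,1/2,M^{-2})$, $T_j=\{s\in R:F'(s)\ge\theta\}$\;
\textbf{Estimate:} $F''=\texttt{Probe}(B,f,\theta,\gamma_j/2,M^{-2})$\;
$B_j=B\cup T_j$; \ $f_j=\min\{1,F''\}$ on $T_j$ and $f_j=f$ elsewhere\;
}
\KwOut{$\hat v=f_J$}
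\end{algorithm}

The analysis rests on two invariants. The first holds in expectation whether or not earlier rounds succeeded, and controls the number of samples. The second holds with high probability and controls the error.

\begin{lemma}\label{lemInvariants}
Let $u_j$ be the extension of $(B_j,f_j)$, so that $u_0=v$.
\begin{enumerate}
\item[(a)] For all $j\in\{1,\dots,J\}$ and $s\in\cS$, we have $\E u_j(s)\le v(s)$ and $\P(s\in T_j)\le v(s)/\theta_j$.
\item[(b)] Let $E_j$ be the event that, for all $1\le i\le j$,
\begin{equation}\label{eqInvariant}
|u_i-u_{i-1}|\le\gamma_iu_{i-1}\ \text{ on }\cS,\qquad u_i\le2\theta_i\ \text{ on }\cS\setminus B_i .
\end{equation}
Then $\P(E_J)\ge1-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{proofInvariants}.
\end{proof}

The $\gamma_j$ grow geometrically, so the relative errors in \eqref{eqInvariant} are dominated by the most recent one. The cost of round $j$ is roughly proportional to $1/(\gamma_j^2\theta_j)$, which decays geometrically on both sides of the level $\theta_j\approx\epsilon/\gamma$. As a result, neither the error nor the cost picks up a factor of $J$.

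\begin{theorem}\label{thmLevel}
Let $\gamma>0$. For every instance $(A,Q,c)$, the output of \texttt{Level-EPE} satisfies \eqref{eqAccuracy} on $E_J$, so the algorithm is $(\gamma,\epsilon,\delta)$-accurate. Moreover,
\[
\E[K1_{E_J}]=O\left(\frac{hW}{\gamma\epsilon}\log\frac{1+\|v\|_1/\epsilon}{\delta}\right).
\]
If the cost vector is $H$-spread, then $\E K=O(hHd\Lambda/(\gamma\epsilon))$.
\end{theorem}
\begin{proof}
See Appendix \ref{proofLevel}.
\end{proof}

We compare this with \texttt{Bidirectional-EPE}, the algorithm of \citet[Section 3]{vial2020} for the guarantee \eqref{eqAccuracy}. Take $\alpha,\gamma,\delta$ constant, ignore logarithms, and let $q$ be the smallest positive entry of $Q$. Their bound is $\sqrt{SH\bar d/(\epsilon q)}$, and they show that the plug-in method needs at most $S/q$ samples. Theorem \ref{thmLevel} gives $H\bar d/\epsilon$, however small $q$ is. Their bound is the geometric mean of ours and the plug-in bound, so whenever it improves on the plug-in bound, ours is smaller still.

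\section{Weighted empirical policy evaluation}\label{secWeighted}

Running \texttt{Level-EPE} with $\gamma$ of order $\epsilon$ gives $l_\infty$ error $\epsilon$ from $O(hHd\Lambda/\epsilon^2)$ samples. This already improves \eqref{eqOld}, but the product $d/\epsilon^2$ can be avoided. Finding the states of non-negligible value requires only a constant $\gamma$, and once they are found the supergraph is no longer needed. \texttt{Weighted-EPE} (Algorithm \ref{algWeighted}) therefore computes a rough estimate first. It then applies the plug-in method to the states it has found, with sample sizes proportional to their estimated values.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\texttt{Weighted-EPE}$(\epsilon,\delta)$}\label{algWeighted}
\KwIn{Sample access to $Q$; $c$, $\alpha$ and $A$; accuracy parameters $\epsilon$, $\delta$}
$f=\texttt{Level-EPE}(1/2,\epsilon/8,\delta/2)$, \ $U=\{s:f(s)\ge\epsilon/8\}$\;
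\For{$s\in U$}{
Let $\hat Q(s,\cdot)$ be the empirical law of $n_s=\lceil10^4hf(s)\epsilon^{-2}\log(8|U|/\delta)\rceil$ fresh samples from $Q(s,\cdot)$\;
}
Let $\hat Q_U$ and $c_U$ be the restrictions of $\hat Q$ to $U\times U$ and of $c$ to $U$\;
\KwOut{$\hat v=(1-\alpha)(I-\alpha\hat Q_U)^{-1}c_U$ on $U$, and $\hat v=0$ elsewhere}
\end{algorithm}

The next lemma justifies this allocation. It shows that a state of value $w$ needs only a fraction $w$ of the samples it would receive under uniform sampling, with no extra logarithm and no burn-in term of higher order in $h$.

\begin{lemma}\label{lemPlugin}
Fix a nonempty $U\subset\cS$, $\eta\in(0,1]$ and $L\ge1$. Let $u=(1-\alpha)(I-\alpha Q_U)^{-1}c_U$. Define $\hat u$ in the same way from $\hat Q_U$, where the rows $\hat Q(s,\cdot)$ are independent empirical laws with deterministic sample sizes
\[
n_s\ge144\,hL\max\{u(s),\eta\}/\eta^2\quad\forall\ s\in U .
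\]
Then $\P(\|\hat u-u\|_\infty>2\eta)\le4|U|e^{-L}$.
\end{lemma}
\begin{proof}
See Appendix \ref{proofPlugin}.
\end{proof}

The proof replaces the true rows by the empirical ones one at a time. When row $s$ is replaced, it also shifts the cost of $s$ by $\eta$. The shift pays for both the bias and the fluctuation caused by the new row, which gives an exponential supermartingale. All the shifts together move the value function by at most $\eta$.

Combining the lemma with Theorem \ref{thmLevel} gives our main upper bound.

\begin{theorem}\label{thmWeighted}
\texttt{Weighted-EPE} is $(0,\epsilon,\delta)$-accurate. More precisely, for every instance $(A,Q,c)$ there is an event $E$ of probability at least $1-\delta$ on which $\|\hat v-v\|_\infty\le\epsilon$, and
\begin{equation}\label{eqInstance}
\E[K1_E]=O\left(h\left(\frac{\|v\|_1}{\epsilon^2}+\frac W\epsilon\right)\log\frac{1+\|v\|_1/\epsilon}{\delta}\right).
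\end{equation}
If the cost vector is $H$-spread, then $\E K=O\big(hH(\epsilon^{-2}+d/\epsilon)\Lambda\big)$.
\end{theorem}
\begin{proof}
See Appendix \ref{proofWeighted}.
\end{proof}

The algorithm is not told $H$, $W$ or $\|v\|_1$. Because the logarithm in \eqref{eqInstance} does not involve $S$, the typical sample count can be much smaller than the expected one.

\begin{corollary}\label{corTypical}
Let the cost vector be $H$-spread. With probability at least $0.99-\delta$, \texttt{Weighted-EPE} has $\|\hat v-v\|_\infty\le\epsilon$ and
\[
K=O\left(hH\left(\frac1{\epsilon^2}+\frac d\epsilon\right)\log\frac{1+H/\epsilon}{\delta}\right).
\]
\end{corollary}
\begin{proof}
See Appendix \ref{proofWeighted}.
\end{proof}

When $H,\bar d,\alpha,\epsilon,\delta$ are constants, \eqref{eqOld} is $O(\log S)$, while the corollary gives $O(1)$.

\section{Limits of empirical policy evaluation}\label{secLower}

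We now show that the average-case bounds of Theorems \ref{thmLevel} and \ref{thmWeighted} are jointly optimal. In the hard instances, most states are \emph{leaves}, which wait about $h$ steps and then jump to one of about $d$ absorbing \emph{hubs} or to a sink. With probability of order $Hd/S$, exactly one hub receives a unit cost. The algorithm must then estimate, for every leaf at once, the chance of jumping to that hub.

\begin{theorem}\label{thmLower}
Let $\alpha\ge1/2$ and $\epsilon\le1/64$. Let $H$ and $S\bar d$ be integers with $1\le H\le S/4$ and $3\le\bar d\le S$, and let $C$ be the indicator of a uniformly random set of $H$ states. There is a supergraph $A$ of average degree $\bar d$ with the following property. For every $(\gamma,\epsilon,\delta)$-accurate algorithm, some transition matrix $Q$ with supergraph $A$ has $\E K\ge2^{-19}K^*$.
\end{theorem}
\begin{proof}
See Appendix \ref{proofLower}.
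\end{proof}

\begin{corollary}\label{corMinimax}
In the setting of Theorem \ref{thmLower}, $\inf\sup\E K=\Theta(K^*)$, where the infimum is over $(\gamma,\epsilon,\delta)$-accurate algorithms and the supremum is over pairs $(A,Q)$ in which $A$ has average degree $\bar d$.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thmLower}. For the upper bound, use Theorem \ref{thmLevel} if $d/\gamma\le1/\epsilon+d$, and Theorem \ref{thmWeighted} otherwise.
\end{proof}

In particular, the factor $\log S$ in \eqref{eqOld} cannot be removed from the expected sample count, even for $H=1$ and $\bar d=3$. Corollary \ref{corTypical} avoids it by discarding a small fraction of the cost vectors.

\section{Future directions}\label{secFuture}

The most natural next problem is control. Our average-case bounds use the linearity of $v$ in $c$ through \eqref{eqAverages}. An optimal policy depends on $c$, so a theory for control may have to be stated in instance-dependent terms, as \eqref{eqInstance} is.

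A second problem is optimality for a given supergraph. Theorem \ref{thmLower} uses states of very large in-degree, and supergraphs such as grids may allow better rates. Finally, we have assumed that the supergraph contains every possible transition. It would be useful to know the optimal rate when it may miss a small amount of probability in each row.

\appendix

\section{Existing estimators}\label{appExisting}

The model, the average-case criterion, and the use of the supergraph to choose which rows to sample are due to \citet{vial2020}. They adapt the backward push of \citet{andersen2008}, and the averaging in \eqref{eqAverages} goes back to \citet{lofgren2013}. Evaluating a residual by forward walks, as \texttt{Probe} does, is the bidirectional principle of \citet{lofgren2016}. Later PageRank work includes randomized backward propagation \citep{wang2020} and tight query bounds \citep{wang2024,bertram2026}. \citet{cui2026} use a growing active set on undirected graphs, where the number of queries does not depend on the horizon. In these PageRank models the transition probabilities can be read off from the graph, so the bounds do not address the statistical cost of learning $Q$.

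Rounds with a halving tolerance appear in variance-reduced value iteration \citep{sidford2018}. Truncated means are a standard robust estimator \citep{bubeck2013}, and repeated squaring of a size guess is familiar from output-sensitive algorithms \citep{chan1996}. The second moment computation in Appendix \ref{proofProbe} is a case of Kac's moment formula.

With equal sample sizes, Lemma \ref{lemPlugin} gives the usual uniform rate, for which we claim no novelty; its purpose is the value-proportional allocation. Earlier plug-in analyses isolate one row by a leave-one-out construction \citep{agarwal2020}, use high-order expansions and perturbed rewards \citep{li2020}, or bracket the Bellman residual \citep{zurek2026}. Our inequality \eqref{eqVariance} controls the one-step variation of the value function by a return probability. \citet{cheng2024} use a related idea to bound asymptotic relative variances.

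The lower bound combines lazy states like those of \citet{azar2013} with the change of measure of \citet{kaufmann2016}. Its logarithm is the price of recovering many noisy bits simultaneously, as in \citet{feige1994}.

\section{Proof of Lemma \ref{lemProbe}}\label{proofProbe}

The variables $Z_1(s),\dots,Z_k(s)$ are nonnegative and i.i.d. Consider one of them, $Z$, with residual vector $r$. Let $Q'$ be the restriction of $Q$ to $\cS\setminus B$ and let $G=(I-\alpha Q')^{-1}$, whose entries lie in $[0,h]$. Sums over $x$ below run over $\cS\setminus B$.

If $m(x)=0$ then $(Qf)(x)=0$, because $A$ is a supergraph. Hence for every $x\notin B$,
\[
\bar r(x):=\E r(x)=(1-\alpha)c(x)+\alpha(Qf)(x).
\]
The equation defining $u$ reads $u=\bar r+\alpha Q'u$ off $B$, so $u=G\bar r$ there. A sample $X$ from $Q(x,\cdot)$ has $0\le f(X)\le m(x)$. Therefore, when $n_x>0$,
\[
\Var r(x)\le\frac{\alpha^2m(x)(Qf)(x)}{n_x}\le\frac{\theta\,\bar r(x)}{h},
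\]
and the final bound also holds when $n_x=0$.

Let $\nu_x$ be the number of visits of the walk to $x$. Then $Z=\sum_x\nu_xr(x)$ and $\E\nu_x=G(s,x)$. The entries of $r$ are independent of each other and of the walk. Thus $\E Z=u(s)$, which gives $\E F(s)\le u(s)$, and
\[
\E Z^2=\E\Big(\sum_x\nu_x\bar r(x)\Big)^2+\sum_x\E[\nu_x^2]\Var r(x).
\]
For any $\psi\ge0$, the square of the sum of $\psi$ along the walk is at most twice the sum of products over pairs of times $t\le t'$. The Markov property at time $t$ gives
\[
\E\Big(\sum_x\nu_x\psi(x)\Big)^2\le2\sum_xG(s,x)\psi(x)(G\psi)(x).
\]
We apply this with $\psi=\bar r$, and with $\psi=1_{\{x\}}$, which yields $\E\nu_x^2\le2hG(s,x)$. If $u\le4\theta$ off $B$, we get
\[
\E Z^2\le8\theta u(s)+2\theta u(s)\le40\theta^2 .
\]

Let $z=20\theta/\beta$. Since $(Z-z)_+\le Z^2/(4z)$, we have $0\le u(s)-\E F(s)\le\beta\theta/2$. The truncated variables lie in $[0,z]$ and have variance at most $40\theta^2$. By \eqref{eqBernstein},
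\[
\P\Big(|F(s)-\E F(s)|>\frac{\beta\theta}2\Big)\le2\exp\Big(-\frac{k\beta^2/4}{80+20/3}\Big)\le2e^{-k\beta^2/350}\le p .
\]
Adding the bias completes the proof.

\section{Proof of Lemma \ref{lemInvariants}}\label{proofInvariants}

Let $\cF_j$ be the $\sigma$-algebra generated by the first $j$ rounds. Fix $j$ and abbreviate $B=B_{j-1}$, $u=u_{j-1}$, $\theta=\theta_j$. Since $B\subset B_j$, the vector $u$ is also the extension of its own restriction to $B_j$. If $\tau$ is the hitting time of $B_j$, then \eqref{eqExtension} gives
\begin{equation}\label{eqDifference}
u_j(s)-u(s)=\E_s\big[\alpha^\tau(f_j-u)(Y_\tau)\big],\qquad \E_s\big[\alpha^\tau u(Y_\tau)\big]\le u(s).
\end{equation}
Here $\E_s$ averages only over the chain $\{Y_t\}$. Note that $f_j=u$ on $B$.

\paragraph{Part (a).} Given $\cF_{j-1}$, $T_j$ and the final value of $M$, the probe $F''$ uses fresh samples. By Lemma \ref{lemProbe}, the conditional mean of $f_j-u$ is at most zero on $T_j$. Then \eqref{eqDifference} gives $\E[u_j\mid\cF_{j-1}]\le u_{j-1}$, and so $\E u_j\le v$ by induction. Markov's inequality for $F'(s)$ gives $\P(s\in T_j\mid\cF_{j-1})\le u_{j-1}(s)/\theta_j$. Taking expectations proves the second claim.

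\paragraph{Part (b).} Condition on $\cF_{j-1}$ and suppose $E_{j-1}$ holds, where $E_0$ is the sure event. Then $u\le4\theta$ off $B$; for $j=1$ this is because $v\le1$. So the tail bound of Lemma \ref{lemProbe} applies to every probe in the round. List the set
\[
\mathcal H=\{s\notin B:u(s)\ge3\theta/2\}
\]
in decreasing order of $u$, breaking ties by index. Let $M_0=\lceil16b_j/\delta\rceil$ and $M_i=M_0^{2^i}$ be the successive guesses.

Consider a search with guess $M$, and let $\mathcal H_M$ consist of the first $\min\{M,|\mathcal H|\}$ states in the list. With probability at least $1-M\cdot M^{-2}$, we have $F\ge\theta$ on all of $\mathcal H_M$. We claim that then $\mathcal H_M\subset R$ at the end of the search. It suffices to show that each $s\in\mathcal H_M$ is evaluated, which we do by induction along the list.
\begin{itemize}
\item If $c(s)\ge\theta$, then $s$ is evaluated by definition.
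\item Otherwise $c(s)<u(s)$, and $u(s)=(1-\alpha)c(s)+\alpha(Qu)(s)$ forces $(Qu)(s)>u(s)$. Some $y$ therefore has $Q(s,y)>0$ and $u(y)>u(s)$. Either $y\in B$, or $y$ precedes $s$ in the list and so belongs to $R$. In both cases $s\in N_{in}(B\cup R)$, and $s$ is evaluated.
\end{itemize}
If this search is the last one, then $|\mathcal H_M|\le|R|<M$, so $\mathcal H_M=\mathcal H$. Summing over the guesses, the final set $R$ contains $\mathcal H$ except with probability $\sum_i1/M_i\le2/M_0$.

The final set has $|R|<M$. Hence, except with further probability $2/M_0$, we have $|F'-u|\le\theta/2$ and $|F''-u|\le\gamma_j\theta/2$ throughout $R$. Suppose none of these failures occurs. The bound on $F'$ gives
\[
\mathcal H\subset T_j\subset\{s:u(s)\ge\theta/2\}.
\]
The bound on $F''$, together with $u\le1$, then gives $|f_j-u|\le\gamma_ju$ on $T_j$, and thus on $B_j$. By \eqref{eqDifference}, $|u_j-u|\le\gamma_ju$ everywhere. A state $s\notin B_j$ lies outside $\mathcal H$, so $u_j(s)\le(1+\gamma_j)\,3\theta/2\le2\theta$ by \eqref{eqGammaBound}. This is \eqref{eqInvariant} for $i=j$.

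We have shown that $\P(E_{j-1}\setminus E_j)\le4/M_0\le\delta/(4b_j)$. Since $a_{j+1}=2a_j$, we have $\sum_j1/b_j\le4$, and part (b) follows.

\section{Proof of Theorem \ref{thmLevel}}\label{proofLevel}

The algorithm halts almost surely, since a search is never repeated once $M>S$.

\subsection{Accuracy}

Let $\Gamma_j=\sum_{i\le j}\gamma_i$. We have $\gamma_{i+1}\ge2^{1/4}\gamma_i$, so \eqref{eqGammaBound} gives
\[
\Gamma_j\le8\gamma_j\le\tfrac1{16}\max\{\gamma,\epsilon/\theta_j\}\le\tfrac12 .
\]
On $E_J$, iterating \eqref{eqInvariant} gives $(1-\Gamma_j)v\le u_j\le e^{\Gamma_j}v$. Hence, for all $j\le J$,
\begin{equation}\label{eqSandwich}
|u_j-v|\le2\Gamma_jv,\qquad v/2\le u_j\le2v .
\end{equation}
If $s\in T_j$, then $\hat v(s)=u_j(s)$ and $v(s)\le2u_{j-1}(s)\le8\theta_j$. Therefore
\[
|\hat v(s)-v(s)|\le\tfrac18\max\{\gamma,\epsilon/\theta_j\}\,v(s)\le\gamma v(s)+\epsilon .
\]
If $s\notin B_J$, then $\hat v(s)=0$ and $v(s)\le2u_J(s)\le4\theta_J\le\epsilon$. This proves \eqref{eqAccuracy} on $E_J$.

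\subsection{The cost of one round}

Let $K_j$ be the number of samples drawn in round $j$. In this subsection we condition on $\cF_{j-1}$, without assuming $E_{j-1}$, and keep the abbreviations $B,u,\theta,M_i$ of Appendix \ref{proofInvariants}. Define the $\cF_{j-1}$-measurable quantities
\[
W_j=\min\{S,\ \|c\|_1+\vol(u)+\theta\vol(1_B)\},\qquad X_j=\min\{S,\ 8\|u\|_1/\epsilon\}.
\]
Since $f_{j-1}\le u\le1$, we have $\sum_xm(x)\le\min\{S,\vol(u)\}\le W_j$. Also $n_x=0$ outside $N_{in}(B)$, and $|N_{in}(B)|\le W_j/\theta$. So constructing a probe with $k$ residual vectors takes
\[
k\sum_xn_x\le2khW_j/\theta
\]
samples. Each evaluation uses fresh walks, and takes at most $kh$ samples in expectation given the past.

Number the searches $0,1,\dots,I$. Let $R_i$ be the set found by search $i$, and let $D_i\le S$ be the number of states it evaluates. Then
\[
D_i\le|\{s:c(s)\ge\theta\}|+\vol(1_B)+\sum_{y\notin B}d_{in}(y)1_{\{F(y)\ge\theta\}} .
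\]
Lemma \ref{lemProbe} and Markov's inequality give $\P(F(y)\ge\theta\mid I\ge i)\le u(y)/\theta$. Since $\theta>\epsilon/8$, it follows that
\[
\E[D_i\mid I\ge i]\le W_j/\theta,\qquad \E\big[|R_i|\ \big|\ I\ge i\big]\le X_j .
\]
Search $i$ has $k=O(\log M_i)$. The probes $F'$ and $F''$ have $k=O(\gamma_j^{-2}\log M_I)$ and are evaluated at no more than $D_I$ states. Consequently,
\begin{equation}\label{eqRoundSum}
\E K_j=O\Big(\frac{h}{\gamma_j^2}\Big)\,\E\sum_{i\le I}\Big(\frac{W_j}{\theta}+D_i\Big)\log M_i
=O\Big(\frac{hW_j}{\gamma_j^2\theta}\Big)\sum_{i\ge0}\P(I\ge i)\log M_i .
\end{equation}

Let $i_0$ be the least index with $M_{i_0}\ge X_j^2$, so that $M_{i_0}\le\max\{M_0,X_j^4\}$. The terms $i\le i_0$ of the last sum add up to at most $2\log M_{i_0}$. For $i>i_0$, Markov's inequality for $|R_{i-1}|$ gives $\P(I\ge i)\le X_j/M_{i-1}\le M_i^{-1/4}$, so these terms add up to $O(1)$. As $M_0\le17b_j/\delta$, the whole sum is
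\[
O\Big((1+\log b_j)\log\frac{1+X_j}{\delta}\Big).
\]
Furthermore, by \eqref{eqParameters},
\[
\frac1{\gamma_j^2\theta_j}=\frac{128^2}{\gamma\epsilon}\min\{a_j^{1/2},a_j^{-1}\}\le\frac{128^2}{\gamma\epsilon}\,b_j^{-1/2}.
\]
Put $\omega_j=b_j^{-1/2}(1+\log b_j)$. Substituting into \eqref{eqRoundSum} and restoring the conditioning, we obtain
\begin{equation}\label{eqRound}
\E[K_j\mid\cF_{j-1}]=O\Big(\frac{h\omega_j}{\gamma\epsilon}\,W_j\log\frac{1+X_j}{\delta}\Big).
\end{equation}
Since $a_{j+1}=2a_j$, we have $\sum_j\omega_j=O(1)$.

\subsection{Summing over rounds}

For fixed $c$, Lemma \ref{lemInvariants}(a) gives $\P(s\in B_{j-1})\le\sum_{i<j}v(s)/\theta_i\le v(s)/\theta_j$. Hence
\begin{equation}\label{eqWj}
\E W_j\le\min\{S,\ \|c\|_1+2\vol(v)\}\le2W,\qquad \E X_j\le8\|v\|_1/\epsilon .
\end{equation}
The event $E_{j-1}$ belongs to $\cF_{j-1}$ and contains $E_J$. On $E_{j-1}$, the argument for \eqref{eqSandwich} gives $u_{j-1}\le2v$, so $X_j\le16\|v\|_1/\epsilon$. Multiplying \eqref{eqRound} by $1_{E_{j-1}}$, taking expectations and summing over $j$ proves the bound on $\E[K1_{E_J}]$.

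Now let the cost vector be $H$-spread, and include it in $\cF_0$. By \eqref{eqAverages} and \eqref{eqWj}, $\E W_j\le4Hd$ and $\E X_j\le8H/\epsilon$. We bound $\E[W_j\log(1+X_j)]$ in two ways. Since $X_j\le S$, it is at most $4Hd\log(1+S)$. Also, $\log(1+x)\le\log(1+t)+x/t$ for all $x\ge0$ and $t>0$. Taking $t=S/(d\epsilon)$ and using $W_j\le S$ gives
\[
\E[W_j\log(1+X_j)]\le4Hd\log(1+t)+\frac{S\,\E X_j}{t}\le4Hd\log\Big(1+\frac S{d\epsilon}\Big)+8Hd .
\]
Because $d\epsilon\le S$, we have $1+\min\{S,S/(d\epsilon)\}\le4S/(1+d\epsilon)$. The better of the two bounds therefore yields
\[
\E\Big[W_j\log\frac{1+X_j}{\delta}\Big]=O(Hd\Lambda).
\]
Taking expectations in \eqref{eqRound} and summing over $j$ completes the proof.

\section{Proof of Lemma \ref{lemPlugin}}\label{proofPlugin}

Relabel the states so that $U=\{1,\dots,|U|\}$. Vectors on $U$ are taken to be zero outside $U$. Let $w(s)=\max\{u(s),\eta\}$ and $\lambda=L/\eta$. Let $P_k$ be the matrix $Q_U$ with its first $k$ rows replaced by those of $\hat Q_U$, and let $\mathcal G_k$ be generated by the samples for those rows. Define
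\[
c_k^+=c_U+\eta1_{\{s>k\}},\qquad c_k^-=c_U+\eta1_{\{s\le k\}},
\]
\[
V_k=(1-\alpha)(I-\alpha P_k)^{-1}c_U,\qquad V_k^\pm=(1-\alpha)(I-\alpha P_k)^{-1}c_k^\pm .
\]
Then $V_0=u$ and $V_{|U|}=\hat u$. Since $P_k$ is substochastic,
\begin{equation}\label{eqBracket}
0\le V_k\le V_k^\pm\le V_k+\eta\le2 .
\end{equation}
Call step $k$ \emph{safe} if $V_{k-1}(k)\le u(k)+2\eta$. This event belongs to $\mathcal G_{k-1}$.

\subsection{Replacing one row}

Fix $k$ and a sign, and condition on $\mathcal G_{k-1}$. Write $V=V_{k-1}^\pm$ and $n=n_k$. Let $X_1,\dots,X_n$ be the samples from $Q(k,\cdot)$, and let $X$ denote a generic one. Set
\[
G=(I-\alpha P_{k-1})^{-1},\qquad g=\frac1{G(k,k)}\ge\frac1h,\qquad \rho=g\,G(\cdot,k).
\]
Consider the chain $P_{k-1}$, killed on leaving $U$, and let $\tau$ be its hitting time of $k$. By the strong Markov property, $\rho(x)$ is the expectation of $\alpha^\tau$ when the chain starts at $x$. In particular $0\le\rho\le1$ and $\rho(k)=1$. Since costs are nonnegative, discarding those incurred before $\tau$ gives
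\begin{equation}\label{eqDomination}
V\ge V(k)\,\rho .
\end{equation}
Define
\[
\hat g=\frac1n\sum_{i=1}^n\big(1-\alpha\rho(X_i)\big)>0,\qquad \xi=\frac\alpha n\sum_{i=1}^n\big(V(X_i)-\E V(X)\big).
\]
We have $(I-\alpha P_{k-1})\rho=g1_{\{k\}}$, and row $k$ of this identity says $\E\hat g=g$. Passing from step $k-1$ to step $k$ changes only row $k$ of the matrix and entry $k$ of the cost vector. Therefore
\[
(I-\alpha P_k)\rho=\hat g\,1_{\{k\}},\qquad (I-\alpha P_k)(V_k^\pm-V)=(\xi\mp\eta/h)\,1_{\{k\}} .
\]
So $V_k^\pm-V=\rho\,(\xi\mp\eta/h)/\hat g$. With $Z=\pm\lambda\xi/g$ and $a=L/(hg)$, this reads
\begin{equation}\label{eqIncrement}
\pm\lambda\,(V_k^\pm-V_{k-1}^\pm)=\rho\,\frac g{\hat g}\,(Z-a).
\end{equation}

Let $\zeta$ be the point of $[1/2,2]$ closest to $g/\hat g$. We show that if step $k$ is safe, then
\begin{equation}\label{eqOneStep}
\E e^{\zeta(Z-a)}\le1 .
\end{equation}

First we bound the variance of $Z$. Let $\Delta=V(k)-\alpha V(X)$. By \eqref{eqDomination}, $\Delta\le V(k)(1-\alpha\rho(X))$. The right side is nonnegative, so $\E\Delta_+\le gV(k)$. The Bellman equation gives $\E\Delta=(1-\alpha)c_{k-1}^\pm(k)\ge0$, so $\E|\Delta|\le2\E\Delta_+$. By \eqref{eqBracket}, $|\Delta|\le2$, and safety gives $V(k)\le u(k)+3\eta\le4w(k)$. Hence
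\begin{equation}\label{eqVariance}
\Var(\alpha V(X))\le\E\Delta^2\le4gV(k)\le16g\,w(k).
\end{equation}
The assumption on $n$ now yields
\[
\E Z^2\le\frac{16\lambda^2w(k)}{gn}\le\frac a9 .
\]
The variable $2Z$ is a sum of $n$ independent centered terms, each at most $4\lambda h/n\le1/36$ in absolute value. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{2Z}\le e^{4\E Z^2}\le e^{4a/9}$.

Next, $|\zeta-1|\le2|\hat g-g|/g$. Indeed, if $\hat g\ge g/2$ then $|\zeta-1|\le|g-\hat g|/\hat g$, and otherwise $\zeta-1=1$. The terms of $\hat g$ lie in $[0,1]$ and have mean $g$, so $\Var\hat g\le g/n$. Since $n\ge144hL$ and $L\ge1$,
\[
\E(\zeta-1)^2\le\frac4{ng}\le\frac a{36}.
\]
As $\E Z=0$, the Cauchy--Schwarz inequality gives $\E[\zeta Z]=\E[(\zeta-1)Z]\le a/18$.

Finally, $\varphi(x)=e^x-1-x$ increases as $x$ moves away from zero in either direction. Thus $\varphi(\zeta Z)\le\varphi(2Z)$, and
\[
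\E e^{\zeta Z}=1+\E[\zeta Z]+\E\varphi(\zeta Z)\le\E e^{2Z}+\frac a{18}\le e^{4a/9}\Big(1+\frac a{18}\Big)\le e^{a/2}.
\]
Since $\zeta a\ge a/2$, this proves \eqref{eqOneStep}.

\subsection{Replacing all rows}

Attach the index $k$ and the sign to the quantities above. For $x\in U$, define
\[
\Psi_k^\pm(x)=\sum_{i\le k}1_{\{\text{step $i$ is safe}\}}\ \rho_i(x)\,\zeta_i\,(Z_i^\pm-a_i).
\]
The coefficient $\rho_i(x)\in[0,1]$ is $\mathcal G_{i-1}$-measurable. By \eqref{eqOneStep} and Jensen's inequality, $\exp\Psi_k^\pm(x)$ is a supermartingale starting at $1$. By \eqref{eqVille}, with probability at least $1-2|U|e^{-L}$ we have $\Psi_k^\pm(x)\le L$ for all $k$, all $x$ and both signs. Also $n_kg_k\ge144L$, so by \eqref{eqChernoff}, with probability at least $1-2|U|e^{-12L}$ we have $|\hat g_k-g_k|\le g_k/2$ for all $k$. In that case $\zeta_k=g_k/\hat g_k$.

Suppose both events hold. We prove $\|V_k-u\|_\infty\le2\eta$ by induction on $k$, the case $k=0$ being trivial. If the bound holds for all smaller indices, then steps $1,\dots,k$ are safe. Summing \eqref{eqIncrement} gives
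\[
\pm(V_k^\pm-V_0^\pm)=\Psi_k^\pm/\lambda\le\eta .
\]
Together with \eqref{eqBracket}, this yields
\[
V_k\le V_k^+\le V_0^++\eta\le u+2\eta,\qquad V_k\ge V_k^--\eta\ge V_0^--2\eta=u-2\eta .
\]
This completes the induction, and the case $k=|U|$ is the lemma.

\section{Proofs of Theorem \ref{thmWeighted} and Corollary \ref{corTypical}}\label{proofWeighted}

\paragraph{Accuracy.} Condition on the first stage and suppose its event $E_J$ holds, which has probability at least $1-\delta/2$. By Theorem \ref{thmLevel}, $|f-v|\le v/2+\epsilon/8$, so $v\le2f+\epsilon/4$. Hence $v\le\epsilon/2$ off $U$ and $v\le4f$ on $U$. In particular, the output is accurate off $U$, and we may assume $U\ne\emptyset$.

Let $u$ be as in Lemma \ref{lemPlugin}, and let $\tau$ be the exit time from $U$. For $s\in U$,
\[
v(s)-u(s)=\E_s[\alpha^\tau v(Y_\tau)]\in[0,\epsilon/2].
\]
Take $\eta=\epsilon/4$ and $L=\log(8|U|/\delta)$. On $U$ we have $\max\{u,\eta\}\le4f$, and $144\cdot4\cdot16\le10^4$, so Lemma \ref{lemPlugin} applies. With conditional probability at least $1-\delta/2$, it gives $|\hat v-u|\le\epsilon/2$ on $U$. Thus $E=E_J\cap\{\|\hat v-v\|_\infty\le\epsilon\}$ has probability at least $1-\delta$.

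\paragraph{Sample count.} Theorem \ref{thmLevel} bounds the first stage. Replacing $(\epsilon,\delta)$ by $(\epsilon/8,\delta/2)$ changes its bounds only by constant factors. Since $f\ge\epsilon/8$ on $U$, rounding at most doubles each $n_s$, and the second stage draws
\[
O\Big(\frac{h\|f\|_1}{\epsilon^2}\log\frac{1+|U|}{\delta}\Big)
\]
samples. We always have $f\le u_J$. On $E_J$, \eqref{eqSandwich} gives $\|f\|_1\le2\|v\|_1$, and so $|U|\le16\|v\|_1/\epsilon$. This proves \eqref{eqInstance}.

For an $H$-spread cost vector, Lemma \ref{lemInvariants}(a) and \eqref{eqAverages} give $\E\|f\|_1\le H$. The expected cost of the second stage is therefore $O(hH\epsilon^{-2}\log(S/\delta))$. Since
\[
\log(S/\delta)=\Lambda+\log(1+d\epsilon)\le(1+d\epsilon)\Lambda,
\]
this is $O(hH(\epsilon^{-2}+d/\epsilon)\Lambda)$. The first stage adds $O(hHd\Lambda/\epsilon)$, which proves Theorem \ref{thmWeighted}.

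\paragraph{The corollary.} By \eqref{eqAverages}, the event $E'=\{\|v\|_1\le200H\}$ has probability at least $0.995$, and it depends only on the cost vector. Averaging \eqref{eqInstance} over $E'$ and using \eqref{eqAverages} again,
\[
\E[K1_{E\cap E'}]=O\left(hH\left(\frac1{\epsilon^2}+\frac d\epsilon\right)\log\frac{1+H/\epsilon}{\delta}\right).
\]
The variable $K1_{E\cap E'}$ exceeds $200$ times its mean with probability at most $0.005$. A union bound completes the proof.

\section{Proof of Theorem \ref{thmLower}}\label{proofLower}

We construct a distribution over finitely many matrices $Q$, independent of $C$, under which $\E K\ge2^{-19}K^*$. Some matrix in its support then has the required property. We may assume $\E K<\infty$.

\subsection{The instances}

The hypotheses give $d\ge3$. Set
\[
k_0=\lceil d/8\rceil,\qquad \ell=\min\Big\{k_0,\Big\lfloor\frac1{64\epsilon}\Big\rfloor\Big\}\ge1,\qquad b=\lfloor k_0/\ell\rfloor,\qquad k=\ell b .
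\]
Either $k_0=1$, or $d>8$ and $k_0\le d/4$. Also $k_0/2\le k\le k_0$. If $\ell=k_0$ then $b=1$. Otherwise $k_0\ge2$ and $\ell\ge1/(128\epsilon)$, so $b\le32d\epsilon$. In all cases,
\begin{equation}\label{eqHubs}
\frac d{16}\le k\le\frac S{4H},\qquad k+2\le\bar d,\qquad b\le32(1+d\epsilon).
\end{equation}

The state space consists of one sink, $k$ hubs divided into $\ell$ groups of size $b$, and $S-k-1$ leaves. The supergraph has a loop at every state, and edges from every leaf to every hub and to the sink. This is at most $S(k+2)\le S\bar d$ edges, and we add arbitrary edges to reach exactly $S\bar d$.

For each leaf $s$ and group $g$, draw an independent label $\sigma_{s,g}$. It equals $\varnothing$ with probability $1/2$, and equals each hub of group $g$ with probability $1/(2b)$. Let
\[
\kappa=\frac{1-\alpha}\alpha\le\min\Big\{1,\frac2h\Big\},\qquad p=\min\Big\{\frac1{4k},\frac\epsilon\gamma\Big\},\qquad \Delta=16\epsilon .
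\]
The hubs and the sink are absorbing. For a leaf $s$ and a hub $i$ in group $g$, set
\[
Q(s,s)=1-\kappa,\qquad Q(s,i)=\kappa\big(p+\Delta1_{\{\sigma_{s,g}=i\}}\big).
\]
The rest of row $s$ goes to the sink. Since $kp+\ell\Delta\le1/2$, the sink receives probability at least $\kappa/2$.

Call a realization $c$ of $C$ \emph{hard} if exactly one hub has unit cost and the sink has zero cost. Given that a particular hub has unit cost, any other state does so with probability at most $H/S$. By a union bound and \eqref{eqHubs},
\begin{equation}\label{eqHard}
\P(C\text{ is hard})\ge\frac{kH}S\Big(1-\frac{kH}S\Big)\ge\frac{3kH}{4S}.
\end{equation}

\subsection{The cost of a hard instance}

Condition on $C=c$ for a hard $c$. Let $i$ be the hub of unit cost and $g$ its group. Let $\mathcal L$ be the set of leaves of zero cost, which has size $n=S-k-H\ge S/2$. For $s\in\mathcal L$, put $z_s=1_{\{\sigma_{s,g}=i\}}$. Since $\alpha\kappa=1-\alpha$, the Bellman equation gives
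\[
v(s)=(p+\Delta z_s)/2 .
\]
Let $\hat z_s=1$ if $\hat v(s)>(1+\gamma)p/2+\epsilon$, and $\hat z_s=0$ otherwise. We have
\[
\Big((1-\gamma)\frac{p+\Delta}2-\epsilon\Big)-\Big((1+\gamma)\frac p2+\epsilon\Big)=\frac{(1-\gamma)\Delta}2-\gamma p-2\epsilon\ge\epsilon>0 .
\]
So \eqref{eqAccuracy} implies $\hat z=z$. For every fixed choice of labels, therefore, $\hat z=z$ with probability at least $1-\delta$.

For $s\in\mathcal L$, define
\[
\Pi_s=\{\hat z_s=0,\ \hat z_{s'}=z_{s'}\ \forall\ s'\in\mathcal L\setminus\{s\}\},\qquad \pi_s=\P(\Pi_s\mid\sigma_{s,g}=\varnothing),\qquad \pi_s'=\P(\Pi_s\mid\sigma_{s,g}=i).
\]
Then $\pi_s\ge1-\delta\ge0.9$. On $\Pi_s\cap\{z_s=1\}$, the vector $\hat z$ is wrong at $s$ and nowhere else. These events are disjoint failures of the algorithm, so
\begin{equation}\label{eqDisjoint}
\sum_{s\in\mathcal L}\pi_s'\le2b\delta .
\end{equation}

Fix all labels other than $\sigma_{s,g}$. Changing $\sigma_{s,g}$ from $\varnothing$ to $i$ alters only row $s$, where it moves mass $\kappa\Delta$ from the sink to $i$. The two rows have the same support. The Kullback--Leibler divergence of the first from the second is at most the corresponding $\chi^2$ divergence. Using $p+\Delta\le1/2$, the latter is at most
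\[
\frac{(\kappa\Delta)^2}{\kappa(p+\Delta)}+\frac{(\kappa\Delta)^2}{\kappa/2}\le\frac{2\kappa\Delta^2}{p+\Delta}\le\frac{4\Delta^2}{h(p+\Delta)}=:\chi .
\]
Let $K_s$ be the number of samples drawn from row $s$. With the other labels fixed, $\Pi_s$ is determined by the output, so \eqref{eqChange} applies to it. Averaging over those labels and using the joint convexity of $\kl$, we get
\[
\chi\,\E[K_s\mid\sigma_{s,g}=\varnothing]\ge\kl(\pi_s,\pi_s')\ge0.9\log(1/\pi_s')-\log2 .
\]
The conditioning event has probability $1/2$. Summing over $s$, and using Jensen's inequality with \eqref{eqDisjoint},
\[
\chi\,\E[K\mid C=c]\ge\frac n2\Big(0.9\log\frac n{2b\delta}-\log2\Big).
\]
Let $t=S/(b\delta)$. Since $b\le S/4$, we have $t\ge40$, and so $0.9\log(t/4)-\log2\ge\frac13\log t$. By \eqref{eqHubs}, $e^\Lambda\le32t\le t^2$. Recalling $n\ge S/2$, we conclude that
\begin{equation}\label{eqHardCost}
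\E[K\mid C=c]\ge\frac{S\Lambda}{24\chi}.
\end{equation}

\subsection{Averaging over the costs}

Combining \eqref{eqHard} and \eqref{eqHardCost},
\[
\E K\ge\frac{3kH}{4S}\cdot\frac{S\Lambda}{24}\cdot\frac{h(p+\Delta)}{4\Delta^2}=\frac{hH\Lambda}{2^{15}\epsilon^2}\,k(p+\Delta).
\]
Since $k\ge d/16$,
\[
k(p+\Delta)\ge\frac1{16}\min\Big\{1,\frac{d\epsilon}\gamma\Big\}+d\epsilon\ge\frac\epsilon{16}\min\Big\{\frac1\epsilon+d,\frac d\gamma\Big\}.
\]
Hence $\E K\ge2^{-19}K^*$, as claimed.

\section{Standard inequalities}\label{appStandard}

Let $\bar X$ be the mean of $n$ i.i.d.\ variables in $[0,z]$ with expectation $\mu$ and variance at most $\sigma^2$. The Bernstein and Chernoff inequalities \citep[Chapter 1]{dubhashi2009} give, for $x>0$,
\begin{align}
\P(|\bar X-\mu|>x)&\le2\exp\Big(-\frac{nx^2}{2\sigma^2+2zx/3}\Big),\label{eqBernstein}\\
\P(|\bar X-\mu|>\mu/2)&\le2\exp\Big(-\frac{n\mu}{12z}\Big).\label{eqChernoff}
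\end{align}
Ville's inequality states that a nonnegative supermartingale $\{\Phi_k\}$ with $\Phi_0=1$ satisfies
\begin{equation}\label{eqVille}
\P\big(\sup\nolimits_k\Phi_k\ge x\big)\le1/x .
\end{equation}

Finally, let $Q_0$ and $Q_1$ differ only in row $s$, where they have the same support. Suppose an algorithm halts almost surely on both and draws $K_s$ samples from that row. By \citet[Lemma 1]{kaufmann2016}, every event $\Pi$ determined by its run satisfies
\begin{equation}\label{eqChange}
\E_{Q_0}[K_s]\ \mathrm{KL}\big(Q_0(s,\cdot)\,\|\,Q_1(s,\cdot)\big)\ge\kl\big(\P_{Q_0}(\Pi),\P_{Q_1}(\Pi)\big).
\end{equation}
Here $\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, which is at least $x\log(1/y)-\log2$.

\end{document}
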